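# Dependent Links Can Restore Worst-Case Amplification in Vehicle Platoons under Stochastic Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera, Jaque, Peters and Maass certify expected $\mathcal L_2$ string stability from the delay distribution of a single link, assuming that different links are independent. This paper determines how much of such a guarantee can be lost without that assumption. We treat periodic transmissions, and delays with a positive density on an interval $[0,\bar v]$ shorter than the period. Suppose the platoon is expected string stable, but its worst-case growth factor per vehicle is $\varrho>1$. Then there are joint delay laws that leave the law of every link unchanged and under which a braking pulse almost surely grows at a factor arbitrarily close to $\varrho$. No joint law exceeds $\varrho$. With independent links, the growth factors of high moments also tend to $\varrho$. For the benchmark vehicle, we give a delay law that is provably stable with independent links. For this same law, arbitrarily rare dead spots fixed on the road cause almost sure growth of at least 4% per vehicle at suitable speeds. All growth rates are asymptotic in the platoon length.

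*Keywords:* Cooperative Adaptive Cruise Control, Stochastic Delays, String Stability, Correlated Channels

## 1. Introduction

A platoon under cooperative adaptive cruise control (CACC) is string stable when a maneuver at its head does not grow on the way to its tail. Communication delays threaten this property, and the classical remedy is to design for the largest delay (Dolk et al., 2017). Aguilera et al. (2026) replace this worst case by the test $\mathbb E[\tan(\gamma v)]\le\cot(\gamma\tau)$. Here $v$ is the delay, $\tau$ is the maximal transmission interval, and $\gamma$ comes from a dissipation inequality. Rare long delays are thereby tolerated. The conclusion concerns expected energy, and the hypotheses include independence between links.

Independence is hard to justify on a road. An obstruction that delays one vehicle's packet is met by the next vehicle about a second later. A disturbance takes about as long to pass between the two vehicles, so it may meet the same delays again and again.

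Earlier stochastic analyses mostly track means and variances (Qin et al., 2017; Acciani et al., 2022). Gordon et al. (2023) allow losses that are correlated between channels at the same instant, and characterize mean-square convergence in time. Ward and Wilson (2011) decide whether an instability of a deterministic car-following model stays at a fixed place on the road. We borrow this viewpoint, together with the exponential weights used for absolute instability (Sandstede and Scheel, 2000). For random matrices, Blondel and Nesterov (2005) and Ogura and Martin (2014) show, under cone assumptions, that high moments recover the joint spectral radius. Their results do not apply here, since each link is an infinite-dimensional operator that involves infinitely many random delays.

In this paper, we show that the advantage of a distributional test over worst-case design can be lost entirely. In the setting of Section 2, we prove three results.

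- Under a moment condition, expected energy does not grow if each delay is independent of earlier packets on the preceding links (Theorem 1).
- If the constant delay $\bar v$ causes exponential growth, then so do arbitrarily rare dead spots, almost surely, when they pass from link to link with a suitable lag (Theorem 2).
- For an expected string stable platoon with $\varrho>1$, the supremum of almost sure growth factors over all joint laws is exactly $\varrho$ (Theorem 3).

*Notation:* $\|\cdot\|$ is the $\mathcal L_2(\mathbb R)$ norm, $\mathrm j^2=-1$, and $r(\cdot)$ is the spectral radius. We write $\nabla_ku:=u(k\tau)-u((k-1)\tau)$. Positive constants $c$ and $C$ may change between lines.

## 2. Problem setting

### 2.1 CACC closed-loop platoon model

We use the vehicles and controller of Aguilera et al. (2026). The transfer function from the command $u_i$ to position is $1/[s(s+\alpha)(\tau_ds+1)]$. With $e_i$ the spacing error for the time gap $h$, the controller is
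$$\chi_i=k_pe_i+k_d\dot e_i+\hat u_{i-1},\qquad h\dot u_i=-u_i+\chi_i,$$
where $\alpha\ge0$, $h,\tau_d,k_p>0$ and $k_d>k_p\tau_d$. Put
$$H=1+hs,\quad K=k_p+k_ds,\quad D=s(s+\alpha)(\tau_ds+1)+K,\quad L=K/D,\quad S=1-L.$$
The polynomial $D$ is Hurwitz. From zero initial conditions,
$$\chi_i=Hu_i,\qquad \chi_{i+1}=Lu_i+S\hat u_i.\tag{1}$$

Vehicle $0$ is the first whose signal crosses a delayed link. The maneuver $\chi_0\in\mathcal L_2$ is deterministic and vanishes for $t<0$. We call it *persistent* if $\nabla_ku_0\ne0$ for infinitely many $k$. Every braking pulse (a nonzero $\chi_0\le0$ of compact support) is persistent, because $u_0$ then has an exponential tail.

### 2.2 Network layer

Link $i$ samples $u_i$ at the times $k\tau$, and packet $k$ has delay $v^i_k$:
$$\hat u_i(t)=u_i(k\tau)\quad\text{for }k\tau+v^i_k\le t<(k+1)\tau+v^i_{k+1}.\tag{2}$$

**Assumption 1.** The delay law $\mu$ is supported on $[0,\bar v]$, with $0<\bar v<\tau$. It has a density that is positive almost everywhere on this interval.

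This assumption holds throughout. A *coupling* is a joint law of all the delays under which, for each $i$, the sequence $(v^i_k)_{k\in\mathbb Z}$ is i.i.d. with law $\mu$. Couplings cannot be told apart by observing one link.

The *dead-spot coupling* is defined by a decomposition $\mu=q\mu_1+(1-q)\mu_0$ and a lag $T\in\mathbb R$. Cells indexed by $\mathbb Z$ are dead independently with probability $q$. Packet $k$ of link $i$ is sent in cell $\lfloor k-iT/\tau\rfloor$. Given the cells, all delays are independent, with law $\mu_1$ in dead cells and $\mu_0$ elsewhere. Any two delays then have a joint law within total variation distance $2q$ of $\mu\otimes\mu$.

For cells of length $V\tau$ fixed on the road, and vehicles at their nominal positions at speed $V$, the lag is
$$T=h+d_0/V,\tag{3}$$
where $d_0$ is the vehicle length plus the standstill gap.

**Remark 1.** Periodic transmission is the exact small-signal regime of the event trigger of Aguilera et al. when $\alpha>0$. That trigger cannot fire before $\tau$ while $|\hat u_i-u_i|^2<\sigma\rho u_i^2$, where $\sigma,\rho>0$ are its parameters. At cruise speed $V>0$ we have $u_i\equiv\alpha V$. Hence, with timers started at zero, deviations from cruise obey (1)–(2) as long as they stay below
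$$u_*:=\alpha V\sqrt{\sigma\rho}\,/(2+\sqrt{\sigma\rho}).$$

**Remark 2.** Rule (2) is the delayed update (7) of Aguilera et al. The jump map of their hybrid model instead resets $\hat u_i-u_i$ to zero on reception, which delivers the current value rather than the transmitted one. Our results concern (2), so we prove the required stability statement separately.

## 3. Operator modelling

Let $a$ and $b$ be the impulse responses of $A=L/H$ and $B=S/(sH)$. These stable transfer functions have relative degrees three and two. By (1)–(2), $u_{i+1}=\Phi(\mathbf v^i)u_i$, where $\mathbf v^i=(v^i_k)_k$ and
$$\Phi(\mathbf v)u=a*u+\sum_k(\nabla_ku)\,b(\cdot-k\tau-v_k).\tag{4}$$

Let $-\beta_0<0$ be the largest real part of a root of $HD$. For $\beta>-\beta_0$, let $\mathcal X_\beta$ be the space of $u$ with $e^{-\beta t}u$ in the Sobolev space $H^1(\mathbb R)$. Its norm is $\|u\|_\beta=\|e^{-\beta t}(u+h\dot u)\|$, so that $\|u_i\|_0=\|\chi_i\|$. The operators (4) are uniformly bounded on $\mathcal X_\beta$ (Lemma 2).

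The *worst-case growth factor* is the joint spectral radius
$$\varrho:=\lim_{N\to\infty}\Big(\sup\|\Phi(\mathbf v^N)\cdots\Phi(\mathbf v^1)\|_0\Big)^{1/N},$$
where the supremum is over all sequences in $[0,\bar v]$. It depends on $\mu$ only through $\bar v$.

Write $\Phi(w)$ for the operator with constant delay $w$. Let $\Lambda(\beta)$ be the logarithm of the spectral radius of $\Phi(\bar v)$ on $\mathcal X_\beta$. Then $\varrho\ge e^{\Lambda(0)}$.

**Lemma 1.** *Put $s_k=s+2\pi\mathrm jk/\tau$ and $\mathsf c(s)=e^{-s\bar v}(1-e^{-s\tau})/(s\tau)$. Then $e^{\Lambda(\beta)}$ is the supremum of $|z|$ over all $s$ with $\operatorname{Re}s=\beta$ and all solutions $z\notin\{0\}\cup\{A(s_k):k\in\mathbb Z\}$ of*
$$\sum_{k\in\mathbb Z}\frac{S(s_k)\mathsf c(s_k)}{zH(s_k)-L(s_k)}=1.\tag{5}$$
*The function $\Lambda$ is finite and convex. It tends to $-\infty$ as $\beta\to\infty$, and $\Lambda(\beta)\ge\log A(\beta)$ for $\beta>0$.*

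*Proof.* See Appendix A.2.

## 4. Main Results

### 4.1 String stability notion

**Definition 1.** The platoon is *expected string stable* if $\mathbb E\|\chi_1\|^2\le\|\chi_0\|^2$ for every maneuver.

By causality, this is equivalent to the finite-horizon definition of Aguilera et al. It involves one link and does not depend on the coupling. We ask what it implies for $\|\chi_N\|$ as $N\to\infty$.

### 4.2 Conditions and main theorems

**Condition 1.** There are $\gamma,\nu>0$ such that, for all $\omega\in\mathbb R$ and $U,E\in\mathbb C$,
$$|U+S(\mathrm j\omega)E|^2\le(1+h^2\omega^2)|U|^2+\nu^{-1}\big(\gamma^2|E|^2-\omega^2|U|^2\big).$$

This is the frequency-domain form of the unit-gain LMI of Aguilera et al., without its term $\rho u^2$. That term has to be dropped, since otherwise the inequality fails at $\omega=0$.

**Condition 2.** $\gamma^2\Big[4\tau^2/\pi^2+\tau\,\mathbb E[v]+\tfrac43\sqrt{\tau\,\mathbb E[v^3]}\Big]\le1$, where $v\sim\mu$.

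**Theorem 1 (Harmless dependence).** *Under Conditions 1 and 2, the platoon is expected string stable. If each $v^i_k$ is independent of $\{v^l_m:l<i,\ m<k\}$, then $\mathbb E\|\chi_N\|^2$ is nonincreasing in $N$. This covers every dead-spot coupling with $T\le0$.*

For positive lags the behavior can be entirely different.

**Theorem 2 (Dead spots).** *Let $T>0$ be such that $\Lambda(\beta)+\beta T$ has a unique minimizer on $(-\beta_0,\infty)$, and denote the minimum by $\lambda(T)$. For every $\varepsilon>0$ there are $q_0>0$ and a law $\mu_1$ on $[\bar v-\varepsilon,\bar v]$ with the following property. For every $q\in(0,q_0]$, the dead-spot coupling with data $(q,\mu_1,T)$ exists, and every persistent maneuver satisfies*
$$\liminf_{N\to\infty}\tfrac1N\log\|\chi_N\|\ge\lambda(T)-\varepsilon\quad\text{almost surely.}$$
*If $\lambda(T)>\varepsilon$, then also $\sup_{N,t}|u_N(t)|=\infty$ almost surely.*

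*Moreover, $T_0:=-\Lambda'(0^+)$ is positive, the minimizer is unique for all but countably many $T\in(0,T_0)$, and $\lambda(T)\to\Lambda(0)$ as $T\uparrow T_0$.*

Thus, whenever $\Lambda(0)>0$, there are lags at which arbitrarily rare dead spots destabilize the platoon. The next result gives the exact extent of the damage that dependence can do.

**Theorem 3 (Exact limit).** *Suppose that the platoon is expected string stable and $\varrho>1$. Fix a persistent maneuver.*

1. *Every realization of the delays satisfies $\limsup_N\|\chi_N\|^{1/N}\le\varrho$.*
2. *For every $\varepsilon>0$ and $n_0\ge1$, there is a coupling, stationary in time and with any $n_0$ consecutive links independent, under which*
$$\liminf_N\|\chi_N\|^{1/N}\ge\varrho-\varepsilon\quad\text{almost surely.}$$
3. *If all links are independent, then*
$$\lim_{p\to\infty}\ \liminf_{N\to\infty}\big(\mathbb E\|\chi_N\|^p\big)^{1/(pN)}=\varrho,$$
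*and there are $c>0$ and $p_0<\infty$ such that, for all $y\ge1$,*
$$c\,y^{-p_0}\le\mathbb P\Big(\sup_N\|\chi_N\|\ge y\|\chi_0\|\Big)\le y^{-2}.$$

*Proofs.* See Appendix A.

**Remark 3.** Suppose a test on the law of one link guarantees expected string stability. If it also excludes exponential growth under all couplings, or for all moments under independence, then it must imply $\varrho\le1$. That is a worst-case condition on the support of $\mu$.

## 5. Numerical Examples

We take the benchmark of Aguilera et al.: $h=0.6$, $\tau_d=0.1$, $k_p=0.2$, $k_d=0.7$, $\alpha=0.1$, $\tau=0.2$, $\bar v=0.18$ and $d_0=6.5$, in SI units. Then $D=0.1s^3+1.01s^2+0.8s+0.2$. Below, $x=\omega^2$.

### 5.1 Independent links

Take $\gamma=7.5$ and $\nu^{-1}=0.18$. By the Cauchy–Schwarz inequality, Condition 1 follows from $|S(\mathrm j\omega)|^2(1+0.18x)\le1.8225x$. This reduces to
$$0.0629-0.57179x+1.37751425x^2+0.016425x^3\ge0,$$
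which holds because the quadratic part has negative discriminant.

Let $\mu$ be the exponential law of mean 4 ms, truncated to $[0,\bar v]$. Then $\mathbb E[v]\le0.004$ and $\mathbb E[v^3]\le3.84\cdot10^{-7}$, so the left side of Condition 2 is below $0.98$. Theorem 1 applies.

The tangent test holds as well. Using $\tan t\le t+2t^3$ on $[0,1.35]$, we get $\mathbb E[\tan(\gamma v)]<0.031<\cot1.5$.

### 5.2 Dead spots fixed on the road

We prove that $\Lambda(0)>\log1.041$ and $T_0>h$. Let $\psi(z)$ be the sum of the terms with $k\ne0$ in (5). With all functions evaluated at $s$, equation (5) becomes
$$z=\frac{\mathsf c+L(1-\mathsf c)}{H}+\frac{S\mathsf c}{H}\,\frac{\psi(z)}{1-\psi(z)}.\tag{6}$$
Note that $|\mathsf c(s_k)|=|s\,\mathsf c(s)|/|s_k|$.

*The line $\operatorname{Re}s=0$.* At $s=0.6\mathrm j$, to five decimals,
$$L=0.67459-0.67706\mathrm j,\qquad \mathsf c=0.98533-0.16711\mathrm j.$$
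The first term $z_0$ of (6) has $|z_0|>1.0445$, and $|S\mathsf c/H|<0.71$. For $k\ne0$ we have $|s_k|\ge30.8|k|$ and $|L(s_k)|\le0.01$. Hence, for $|z|\ge1$,
$$|\psi(z)|\le\frac{1.01\cdot0.6}{0.599}\cdot\frac{\pi^2}{3\cdot30.8^2}<0.0036.$$
Rouché's theorem gives a solution within $0.003$ of $z_0$. Thus $e^{\Lambda(0)}>1.0415$.

*The line $\operatorname{Re}s=1$.* We may assume $|\omega|\le\pi/\tau$. Along the whole line,
$$\begin{aligned}|D|^2&=4.4521+4.2062x+1.0921x^2+0.01x^3,\\|D-K|^2&=1.4641+2.6862x+1.2321x^2+0.01x^3,\\|sK|^2&=0.81+1.3x+0.49x^2,\qquad|H|^2=2.56+0.36x.\end{aligned}$$
Comparing coefficients gives $|S|\le1.07$, $|sL|\le0.7$ and $|sL/H|\le0.338$.

Since $\mathsf c$ is the Laplace transform of the uniform law on $[\bar v,\bar v+\tau]$, we have $|\mathsf c|\le\mathsf c(1)<0.758$ and $|1-\mathsf c|\le(1-\mathsf c(1))|s|\le0.243|s|$. Also $|s\mathsf c|\le7.6$ and $|H|\ge0.6|s|$.

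Suppose that a solution has $|z|\ge0.57$. In increasing order, the $|s_k|$ with $k\ne0$ are at least $\pi/\tau,2\pi/\tau,\dots$. Therefore
$$|\psi|\le\frac{1.07}{0.339}\cdot\frac{\tau^2}6\,|s\mathsf c|\le0.0211|s\mathsf c|.$$
Now (6) gives
$$|z|\le\begin{cases}0.474+0.0822+0.012,&|\omega|\le1,\\0.444+0.0822+0.026,&|\omega|\ge1.\end{cases}$$
Both bounds are below $0.57$, a contradiction. So $e^{\Lambda(1)}\le0.57$, and convexity yields
$$T_0\ge\Lambda(0)-\Lambda(1)>0.602>h.$$

*Consequence.* By (3) and Theorem 2, the following holds for all cruise speeds in a nonempty open interval, with at most countably many exceptions. There are dead spots fixed on the road, of arbitrarily small density, under which every braking pulse satisfies
$$\liminf_N\|\chi_N\|^{1/N}\ge1.04\quad\text{almost surely.}$$
Each link still has exactly the law certified in Section 5.1. The same growth occurs for every $\mu$ satisfying Assumption 1 with this $\bar v$, including the truncated exponential and gamma laws certified by Aguilera et al.

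By Remark 1, their event trigger does not prevent the onset. However small the pulse, some vehicle's command almost surely deviates from its cruise value by at least $u_*$.

Neglecting $\psi$ in (6) gives $T_0\approx0.84$ s, which corresponds to about 27 m/s. This last figure is an estimate and is not used in any proof.

## 6. Conclusion

For periodic links satisfying Assumption 1, a distributional certificate improves on worst-case design only by using the joint law of the links, and only for moments of bounded order. Dependence can restore the worst-case growth factor almost surely, to any accuracy. Our rates are asymptotic, and when dead spots are rare the growth may begin only in very long platoons. Finite-length estimates, the first unstable moment, and the behavior after the event trigger activates remain open.

## Appendix A. Proofs

The idea is to follow a single sample increment through a long block of links that amplifies it. The rest of the signal might cancel that increment. One random delay per block prevents the cancellation, at a cost that is small compared with the gain of the block.

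### A.1 Blocks

Let $\ell^2_\beta$ be the space of sequences with $\sum_ke^{-2\beta k\tau}|X_k|^2<\infty$. Put $\mathcal C(\mathbf v)X=\sum_kX_kb(\cdot-k\tau-v_k)$. For $x\in[0,\bar v]$, put $Y(\mathbf v,x)=\partial_x[\Phi(\mathbf v)b(\cdot-x)]$.

**Lemma 2.** *The map $\nabla:\mathcal X_\beta\to\ell^2_\beta$ is bounded. The operators $\mathcal C(\mathbf v):\ell^2_\beta\to\mathcal X_\beta$ and $\Phi(\mathbf v)$, and the vector $Y(\mathbf v,x)\in\mathcal X_\beta$, are uniformly bounded. They are Hölder continuous with exponent $1/2$ in the delays, for the supremum norm.*

*Proof.* The first claim is the Sobolev inequality on each period.

Fix $\beta'\in(-\beta,\beta_0)$. The causal function $Hb$ jumps only at $0$. Elsewhere, it and its derivative are $O(e^{-\beta't})$. On the $k$th period, the $\mathcal L_2$ norm of $Hb(\cdot-x)$ is thus $O(e^{-\beta'k\tau})$, and that of $Hb(\cdot-x)-Hb(\cdot-x')$ is $O(|x-x'|^{1/2}e^{-\beta'k\tau})$. Young's inequality for sequences gives the claims for $\mathcal C$, and hence for $\Phi$.

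Finally, $\Phi(\mathbf v)b(\cdot-x)=(a*b)(\cdot-x)+\mathcal C(\mathbf v)\nabla b(\cdot-x)$. The first term is $C^2$ in $x$ because $AB$ has relative degree five. The samples $b(k\tau-x)$ vanish for $k\le0$. For $k\ge1$ they are smooth in $x$, with derivatives $O(e^{-\beta'k\tau})$. This gives the claims for $Y$. ∎

A *block* of size $(n,d)$, with $n\ge2$ and $d\ge1$, consists of $x\in[0,\bar v]$ and sequences $\mathbf v^1,\dots,\mathbf v^{n-1}$. Its response and its gain are
$$G(x)=\nabla_d\,\Phi(\mathbf v^{n-1})\cdots\Phi(\mathbf v^1)\,b(\cdot-x),\qquad g=G'(x).$$
By causality, they depend only on $x$ and on the $v^l_k$ with $1\le k<d$. The same expression vanishes for $d\le0$.

Say that a set $\mathcal V$ of sequences *has exponent $\kappa$ at $\beta$* if all products of $n$ operators $\Phi(\mathbf v)$, $\mathbf v\in\mathcal V$, have norm at most $Ce^{n\kappa}$ on $\mathcal X_\beta$, for all $n$. By Lemma 2, blocks formed from such a set satisfy
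$$|g|\le Ce^{\beta d\tau+n\kappa}.\tag{A.1}$$

Let $g^*(n,d)$ be the supremum of $|g|$ over all blocks of size $(n,d)$. Apply (A.1) to the set of all sequences, at a weight smaller than $\beta$. It follows that for every $R$ there is $C_1$ such that
$$\sum_{d>C_1n}g^*(n,d)\,e^{-\beta d\tau}\le e^{-Rn}.\tag{A.2}$$

**Lemma 3.** *Let $\mathcal V$ have exponent $\kappa+\varepsilon$ at $\beta$. Suppose a block formed from $\mathcal V$ has $|g|\ge M:=e^{\beta d\tau+n(\kappa-\varepsilon)}$. If $n$ is large enough, then $|g|\ge M/2$ after any change of its delays, including $x$, by at most $\delta\le e^{-5\varepsilon n}$ each.*

*Proof.* We have $g=\nabla_d\Phi(\mathbf v^{n-1})\cdots\Phi(\mathbf v^2)Y(\mathbf v^1,x)$, and each factor changes by $O(\delta^{1/2})$. Expand the product, and bound each run of unperturbed factors using the exponent. The change in $g$ is at most
$$Ce^{\beta d\tau+n(\kappa+\varepsilon)}\big[(1+C\delta^{1/2})^n-1\big]=O(ne^{-\varepsilon n/2})\,M.\qquad∎$$

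We now concatenate blocks of sizes $(n_j,d_j)$. Set $i_0=0$, $i_{j+1}=i_j+n_j$ and $k_{j+1}=k_j+d_j$. Block $j$ *uses* the delay $x_j=v^{i_j}_{k_j}$ and the delays $v^{i_j+l}_{k_j+k}$ with $1\le l<n_j$ and $1\le k<d_j$. Put $X_j=\nabla_{k_j}u_{i_j}$.

**Lemma 4.** *Let all delays be independent, not necessarily with the same law, and let $X_0\ne0$. For each $j<m$, suppose that the delays used by block $j$ lie in intervals on whose product $|g|\ge M_j/2$, and that $x_j$ has density at most $2/\delta$. Then*
$$\mathbb P\Big(|X_m|<|X_0|\prod_{j<m}\frac{M_j\delta}{128}\Big)\le2^{-m}.$$
*If the hypotheses hold for all $m$, with finitely many distinct $(n_j,d_j,M_j)$, then almost surely*
$$\liminf_N\frac{\log\|\chi_N\|}N\ge\liminf_m\frac1{i_m}\sum_{j<m}\log\frac{M_j\delta}{128}.\tag{A.3}$$
*If the right side is positive, then $|X_m|\to\infty$ almost surely.*

*Proof.* Condition on all delays except $x_0,\dots,x_{m-1}$. In (4), $x_j$ enters only through the term $X_jb(\cdot-k_j\tau-x_j)$. By linearity,
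$$X_{j+1}=Z_j+X_jG_j(x_j),$$
where $G_j$ is the response of block $j$, and $Z_j$ and $X_j$ depend only on $x_0,\dots,x_{j-1}$.

On the interval containing $x_j$, the function $G_j$ is monotone with $|G_j'|\ge M_j/2$. Hence $\xi_j:=8|X_{j+1}|/(|X_j|M_j\delta)$ satisfies
$$\mathbb P(\xi_j\le t\mid x_0,\dots,x_{j-1})\le t.$$
In particular, $X_{j+1}\ne0$ almost surely, and the conditional mean of $\xi_j^{-1/2}$ is at most $2$. Thus $\mathbb E\prod_{j<m}\xi_j^{-1/2}\le2^m$. Markov's inequality gives $\mathbb P(\prod_{j<m}\xi_j<16^{-m})\le2^{-m}$, which is the first claim.

The other claims follow from the Borel–Cantelli lemma, together with $|X_m|\le C\|\chi_{i_m}\|$ and $\|\chi_{i+1}\|\le C\|\chi_i\|$. ∎

Finally, let $I\subset[0,\bar v]$ be an interval of length $\delta$. By Assumption 1, the density of $\mu$ is bounded away from zero on some subset of $I$ of measure at least $\delta/2$. Let $\mu_I$ be the uniform law on that subset. It has density at most $2/\delta$, and $q\mu_I\le\mu$ for all small $q$.

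### A.2 Constant delays

*Proof of Lemma 1.* Let $\tilde u$ be the two-sided Laplace transform of $u$, and put $U=(H(s_k)\tilde u(s_k))_k$. By Plancherel's theorem, this identifies $\mathcal X_\beta$ with the square-integrable $\ell^2$-valued functions on the segment $\operatorname{Re}s=\beta$, $|\operatorname{Im}s|\le\pi/\tau$. Poisson summation gives
$$\sum_d(\nabla_du)e^{-sd\tau}=f_s(U):=\frac{1-e^{-s\tau}}\tau\sum_k\frac{U_k}{H(s_k)}.$$
So $\Phi(w)$ acts at each $s$ as
$$\Phi_s=\operatorname{diag}(A(s_k))+b_s(w)f_s,\qquad b_s(w)=\big(H(s_k)B(s_k)e^{-s_kw}\big)_k.$$

These operators are compact and norm-continuous in $s$, so $r(\Phi_s)$ is continuous. We have $\|\Phi(w)^n\|_\beta=\max_s\|\Phi_s^n\|$. Gelfand's formula and a finite cover of the segment then give $r(\Phi(w))=\max_sr(\Phi_s)$.

A number $z\ne0$ that differs from all $A(s_k)$ is an eigenvalue of $\Phi_s$ exactly when $\Theta(z,w)=1$, where
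$$\Theta(z,x)=\frac{1-e^{-s\tau}}\tau\sum_k\frac{B(s_k)e^{-s_kx}}{z-A(s_k)}.\tag{A.4}$$
For $w=\bar v$, this is (5).

Call $s$ *regular* if $e^{-s\tau}\ne1$, the $A(s_k)$ are distinct, and all $B(s_k)$ are nonzero. A nonconstant rational function is not periodic, so only countably many $s$ fail to be regular. For regular $s$, no $A(s_k)$ is an eigenvalue. Indeed, row $k$ of the eigenvalue equation would force $f_s(U)=0$, then $U_l=0$ for $l\ne k$, and finally $U_k=0$. By continuity of $r(\Phi_s)$, this proves the formula for $\Lambda$.

Interpolation between weighted $\mathcal L_2$ spaces makes $\log\|\Phi(\bar v)^n\|_\beta$ convex in $\beta$, so $\Lambda$ is convex. As $\beta\to\infty$, the formula for $\Phi_s$ shows that $\|\Phi_s\|\to0$ uniformly, so $\Lambda\to-\infty$.

For regular real $s=\beta>0$, the $A(s_k)$ with $k\ne0$ form nonreal conjugate pairs. Hence $\Theta(\cdot,\bar v)$ is real and continuous on $(A(\beta),\infty)$, with limits $+\infty$ and $0$ at the two ends. It takes the value $1$, so $\Lambda(\beta)\ge\log A(\beta)$. Convexity makes $\Lambda$ finite and continuous, which extends this bound to all $\beta>0$. ∎

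**Lemma 5.** *Fix $\beta>-\beta_0$ and $\varepsilon>0$. For every $w<\bar v$ close enough to $\bar v$, the constant sequence $w$ has exponent $\Lambda(\beta)+\varepsilon$ at $\beta$. Moreover, there is $J$ such that any $J$ consecutive, sufficiently large integers contain an $n$ for which some block with all delays equal to $w$, including $x$, has*
$$|g|\ge e^{\beta d\tau+n(\Lambda(\beta)-\varepsilon)}.$$

*Proof.* The first claim is upper semicontinuity of the spectral radius. For the second, choose a regular $s$ with $\operatorname{Re}s=\beta$ and a root $z_0$ of $\Theta(\cdot,\bar v)=1$ with $|z_0|>e^{\Lambda(\beta)-\varepsilon}$.

*Step 1 (Analyticity).* Write the rational function $B/(z-A)=(s+\alpha)(\tau_ds+1)/(zHD-K)$ in companion form, as $\mathsf C_z(sI-\mathsf A_z)^{-1}\mathsf B$. Comparing Fourier coefficients on $[0,\tau]$ gives
$$\Theta(z,x)=(1-e^{-s\tau})e^{-s\tau}\,\mathsf C_ze^{\mathsf A_z(\tau-x)}\big(I-e^{(\mathsf A_z-sI)\tau}\big)^{-1}\mathsf B.$$
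Thus $\Theta$ extends to a function that is entire in $x$ and meromorphic in $z\ne0$, with poles only at the $A(s_k)$. By (A.4), $\Theta(z,\tau)=e^{-s\tau}\Theta(z,0)$. So $\Theta(z,\cdot)$ is never identically $1$.

*Step 2 (A pole).* By Weierstrass preparation, for $w\ne\bar v$ near $\bar v$, the equation $\Theta(\cdot,w)=1$ has a root $z(w)$ of constant multiplicity, given by a Puiseux series that tends to $z_0$. Step 1 shows that $z(w)$ is not constant. Hence $z'(w)\ne0$ for $w$ close enough to $\bar v$. For such $w$, the function
$$\Psi(z):=\frac{\partial_x\Theta(z,w)}{1-\Theta(z,w)}=-\partial_w\log\big(1-\Theta(z,w)\big)$$
has a pole at $z(w)$, and $|z(w)|>e^{\Lambda(\beta)-\varepsilon}$.

*Step 3 (Coefficients).* Let $G_{n,d}(x)=\nabla_d\Phi(w)^{n-1}b(\cdot-x)$. For large $|z|$, the rank-one resolvent identity gives
$$\sum_{n\ge1}z^{-n}\sum_dG_{n,d}(x)e^{-sd\tau}=f_s\big((z-\Phi_s)^{-1}b_s(x)\big)=\frac{\Theta(z,x)}{1-\Theta(z,w)}.$$
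Extract the coefficient of $z^{-n}$, $n\ge2$, and differentiate at $x=w$, as (A.2) permits. The corresponding coefficient of $\Psi$ is therefore $\hat g_n:=\sum_dG'_{n,d}(w)e^{-sd\tau}$.

Choose $r_1<|z(w)|$, $r_1>0$, with no pole of $\Psi$ on $|z|=r_1$. Choose a polynomial $P=\sum_lP_lz^l$ such that the only finite pole of $P\Psi$ in $|z|\ge r_1$ is a simple one at $z(w)$. Cauchy's formula gives
$$\sum_lP_l\,\hat g_{n+l}=c_1z(w)^n+O(r_1^n),\qquad c_1\ne0.$$
Any $\deg P+1$ consecutive large integers thus contain an $n$ with $|\hat g_n|\ge c|z(w)|^n$. By (A.2), some $d\le C_1n$ has $|G'_{n,d}(w)|e^{-\beta d\tau}\ge c|z(w)|^n/n$. For large $n$, this proves the claim. ∎

### A.3 Proof of Theorem 1

The estimate is of the Wirtinger type used for sample-and-hold links (Mirkin, 2007; Cantoni et al., 2020). Put $u=u_i$, $e=\hat u_i-u_i$ and $W_k=\int_{k\tau}^{(k+1)\tau}\dot u^2$. For $0\le t<\tau$,
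$$-e(k\tau+t)=y(t)+\mathbf 1_{\{t<v^i_k\}}\nabla_ku,\qquad y(t):=u(k\tau+t)-u(k\tau).$$
Wirtinger's inequality gives $\int_0^\tau y^2\le4\tau^2W_k/\pi^2$. Also $y(t)^2\le tW_k$ and $(\nabla_ku)^2\le\tau W_{k-1}$. Hence
$$\int_{k\tau}^{(k+1)\tau}e^2\le\frac{4\tau^2}{\pi^2}W_k+\tau v^i_kW_{k-1}+\frac43\sqrt{\tau(v^i_k)^3W_{k-1}W_k}.$$

The variable $W_{k-1}$ depends only on the $v^l_m$ with $l<i$ and $m<k$, so it is independent of $v^i_k$. Take expectations, sum over $k$, and apply the Cauchy–Schwarz inequality. Condition 2 gives $\gamma^2\mathbb E\|e\|^2\le\mathbb E\|\dot u\|^2$.

Since $\chi_{i+1}=u+Se$, Condition 1 and Parseval's identity give $\mathbb E\|\chi_{i+1}\|^2\le\mathbb E\|\chi_i\|^2$. The case $i=0$ is Definition 1.

Finally, let $T\le0$, $l<i$ and $m<k$. Then $\lfloor m-lT/\tau\rfloor<\lfloor k-iT/\tau\rfloor$, so the independence hypothesis holds for dead spots. ∎

### A.4 Proof of Theorem 2

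*Step 1 (Two blocks with opposite drifts).* Let $F(\beta)=\Lambda(\beta)+\beta T$, with minimizer $\beta_*$ and minimum $\lambda$. Choose $\eta>0$ with $4\eta T\le\varepsilon$ and $\beta_*-\eta>-\beta_0$. Put $\beta_\pm=\beta_*\mp\eta$. Choose $\varepsilon_1\in(0,\varepsilon/14]$ with $3\varepsilon_1<F(\beta_\pm)-\lambda$.

Fix $w\in(\bar v-\varepsilon,\bar v)$ for which Lemma 5 holds, with $\varepsilon_1$, at $\beta_*$, $\beta_+$ and $\beta_-$. It supplies blocks of sizes $(n_\pm,d_\pm)$, with $n_\pm$ arbitrarily large and $|n_+-n_-|$ bounded. Their gains satisfy $|g|\ge M_\pm$, where
$$\log M_\pm=n_\pm\big(F(\beta_\pm)-\varepsilon_1\big)+\beta_\pm\Delta_\pm,\qquad\Delta_\pm:=d_\pm\tau-n_\pm T.$$
On the other hand, (A.1) at $\beta_*$ gives
$$\log|g|\le n_\pm(\lambda+\varepsilon_1)+\beta_*\Delta_\pm+O(1).$$
Therefore $(\beta_*-\beta_\pm)\Delta_\pm\ge n_\pm\varepsilon_1-O(1)>0$, that is, $\Delta_+>0>\Delta_-$.

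Set $\delta=e^{-5\varepsilon_1\max n_\pm}$, $I=[w,w+\delta]$ and $\mu_1=\mu_I$. Take $n_\pm$ so large that $I\subset[0,\bar v]$, that Lemma 3 applies to both blocks, and that $\log(128/\delta)\le6\varepsilon_1\min n_\pm$. Choose $q_0\in(0,1)$ with $q_0\mu_1\le\mu$. The coupling then exists for all $q\le q_0$.

*Step 2 (Staying inside a dead stretch).* Let $\Delta_j$ be the drift of the $j$th block, and let $o_j=\sum_{l<j}\Delta_l$. Use the block $+$ if $o_j\le0$, and the block $-$ otherwise. Then $o_j$ is bounded.

A delay used by block $j$ belongs to the cell $\lfloor k_0+o_j/\tau+k-lT/\tau\rfloor$, with $0\le k<d_j$ and $0\le l<n_j$. All these cells lie within a fixed distance $R$ of $k_0$.

By persistence, there are infinitely many $k_0$ with $\nabla_{k_0}u_0\ne0$ whose $R$-neighborhoods are disjoint. Almost surely, one of these neighborhoods consists entirely of dead cells. Condition on the cells and fix such a $k_0$. Every delay used now has law $\mu_I$, so Lemma 4 applies.

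*Step 3 (The rate).* Since $|\Delta_-|\le n_-T$, we have $\sum_{j<m}|\Delta_j|\le2Ti_m+O(1)$. Hence
$$\sum_{j<m}\log M_j\ge i_m(\lambda-\varepsilon_1)+\beta_*o_m-\eta\sum_{j<m}|\Delta_j|\ge i_m(\lambda-\varepsilon_1-2\eta T)-O(1).$$
The right side of (A.3) is thus at least $\lambda-7\varepsilon_1-2\eta T\ge\lambda-\varepsilon$. If this is positive, then $|X_m|\to\infty$, so $\sup_{N,t}|u_N(t)|=\infty$.

*Step 4 (The range of lags).* By Lemma 1, $T_0>0$, and $\Lambda(\beta)\ge-3\log\beta-C$ for large $\beta$. For $0<T<T_0$, the convex function $F$ has negative right derivative at $0$ and tends to $+\infty$. Its minimizers therefore form a compact interval in $(0,\infty)$.

For different $T$, these intervals have disjoint interiors. So all but countably many of them are points. As $T\uparrow T_0$, the minimizers stay bounded, and
$$\Lambda(0)-\beta_*(T_0-T)\le\lambda(T)\le\Lambda(0).\qquad∎$$

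### A.5 Proof of Theorem 3

Part 1 follows from the definition of $\varrho$. For the other parts, fix $\varepsilon>0$ with $7\varepsilon<\log\varrho$.

*Step 1 (A nearly extremal block).* Let $\bar\Phi$ and $\bar{\mathcal C}$ be the means of $\Phi(\mathbf v)$ and $\mathcal C(\mathbf v)$ for i.i.d. delays. Definition 1 and Jensen's inequality, with shift invariance and density, give $\|\bar\Phi\|_0\le1$.

For arbitrary sequences, write $\Phi_l=\Phi(\mathbf v^l)$ and
$$E_l=\Phi_l-\bar\Phi=(\mathcal C(\mathbf v^l)-\bar{\mathcal C})\nabla.$$
Expanding according to the first and last factors $E_l$ gives
$$\Phi_N\cdots\Phi_1=\bar\Phi^N+\sum_l\bar\Phi^{N-l}E_l\bar\Phi^{l-1}+\sum_{l<l'}\bar\Phi^{N-l'}E_{l'}\Phi_{l'-1}\cdots\Phi_{l+1}E_l\bar\Phi^{l-1}.$$

Each term of the last sum contains the matrix
$$\nabla\Phi_{l'-1}\cdots\Phi_{l+1}(\mathcal C(\mathbf v^l)-\bar{\mathcal C})$$
acting on $\ell^2$. For $n=l'-l\ge2$, its $(k+d,k)$ entry is $G(v^l_k)-\int G\,d\mu$, where $G$ is the response of a block of size $(n,d)$. Its norm is therefore at most $\bar v\sum_{d\ge1}g^*(n,d)$. For $n=1$, its norm is bounded by Lemma 2.

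Suppose that $g^*(n,d)\le(\varrho e^{-\varepsilon})^n$ for all $d$ and all large $n$. By (A.2), every product would then have norm at most $CN^3(\varrho e^{-\varepsilon})^N$, contradicting the definition of $\varrho$. So there are blocks with arbitrarily large $n$ and
$$|g|\ge M:=(\varrho e^{-\varepsilon})^n.$$

The set of all sequences has exponent $\log\varrho+\varepsilon$ at $\beta=0$. Put $\delta=e^{-5\varepsilon n}$. Fix such a block with $n\ge n_0$ so large that $\delta\le\bar v$, Lemma 3 applies, and $\log128\le\varepsilon n$. Then
$$M\delta/128\ge(\varrho e^{-7\varepsilon})^n.\tag{A.5}$$

*Step 2 (The coupling).* For $0\le l<n$ and $0\le k<d$, choose an interval $I(l,k)\subset[0,\bar v]$ of length $\delta$. If the block uses a delay at position $(l,k)$, let the interval contain it. Here $x$ has position $(0,0)$. Choose $q>0$ with $q\sum_k\mu_{I(l,k)}\le\mu/2$ for every $l$.

Take i.i.d. labels $\zeta^l_t$, for $0\le l<n$ and $t\in\mathbb Z$. A label equals each of $0,\dots,d-1$ with probability $q$, and is blank otherwise. Packet $t$ of link $jn+l$ reads the label $\zeta^l_{t-jd}$. Given the labels, all delays are independent. The law of a delay is $\mu_{I(l,k)}$ if its label is $k$, and is
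$$\Big(\mu-q\sum_k\mu_{I(l,k)}\Big)\Big/(1-qd)$$
if its label is blank.

Each link is i.i.d. with law $\mu$, and the joint law is stationary in time. Any $n$ consecutive links read different label sequences, so they are independent.

By persistence, there is almost surely a $k_0$ with $\nabla_{k_0}u_0\ne0$ and $\zeta^l_{k_0+k}=k$ for all $l$ and $k$. Condition on the labels and repeat the block indefinitely. Lemma 4 and (A.5) give $\liminf_N\|\chi_N\|^{1/N}\ge\varrho e^{-7\varepsilon}$. Since $\varepsilon$ is arbitrary, part 2 follows.

*Step 3 (Independent links).* Repeat the construction with fresh labels for every link. This produces the independent coupling. Fix $k_0$ with $\nabla_{k_0}u_0\ne0$. The first $m$ blocks receive the required labels with probability at least $q^{ndm}$. By Lemma 4,
$$\mathbb P\big(\|\chi_{nm}\|\ge c(\varrho e^{-7\varepsilon})^{nm}\big)\ge\tfrac12q^{ndm}\qquad(m\ge1).$$

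Taking $m$ proportional to $1+\log y$ gives the lower tail bound. Using also $\|\chi_{i+1}\|\le C\|\chi_i\|$, we obtain
$$\liminf_N\big(\mathbb E\|\chi_N\|^p\big)^{1/(pN)}\ge q^{d/p}\varrho e^{-7\varepsilon}.$$
Let $p\to\infty$ and then $\varepsilon\to0$. The matching upper bound follows from the definition of $\varrho$.

Finally, under independence, Definition 1 makes $\|\chi_N\|^2$ a nonnegative supermartingale. Its maximal inequality gives the upper tail bound $y^{-2}$. ∎
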